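# End-to-End Gradient Descent Trains Max-Pooling Networks with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brutzkus and Globerson proved that an overparameterized max-pooling network, trained one layer at a time, learns a pattern detection task with test error $O(\sqrt{d/m})$. Here $d$ is the filter dimension and $m$ is the sample size. We show that gradient descent on both layers together reaches test error exactly zero from $\log_2 d+O(1)$ examples. In the worst case, no learner improves on this by more than an additive constant. The required width drops from $8d^3$ to $O(d)$. If the spurious patterns may depend on the label, we obtain the optimal rate $O(\log d/m)$. We also prove that logarithmically many examples give zero error with noisy, non-orthogonal patterns.

## 1 Introduction

Max-pooling lets a convolutional network (CNN) report that a pattern occurs in an image, wherever it occurs. Brutzkus and Globerson (2021), henceforth BG, formalized this as a task in which each class has one discriminative pattern hidden among spurious ones. They showed that max-pooling networks can have VC dimension exponential in $d$ on such inputs, and that a gradient method nevertheless reaches error $O(\sqrt{d/m})$.

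Their method trains the filters on half of the sample, freezes them, and fits the output layer on the other half. It needs more than $8d^3$ channels, and its guarantee is vacuous for $m<d$. This leaves a basic question open:

*Does ordinary gradient descent on all the weights find the discriminative patterns, and how many examples does it need?*

We answer it for the same architecture and loss, under conditions that include BG's initialization. Our contributions are the following.

1. **Optimization:** With $O(d)$ or more channels, gradient descent drives the loss to zero and converges to the globally maximal normalized margin.
2. **Generalization:** On a family of distributions containing BG's, $\log_2 d+O(1)$ examples give zero test error at every iterate after a finite time. With normalized steps and $O(\log d)$ examples, this time is logarithmic in the width. For label-dependent spurious patterns the error is $O(\log d/m)$.
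3. **Lower bounds:** Both statistical guarantees are optimal among all learners.
4. **Non-orthogonal patterns:** Suppose the $n-1$ spurious patches have an arbitrary joint law in the orthogonal complement of the discriminative patterns, and every patch is slightly perturbed. Then $O(\log n)$ examples suffice, in any dimension.

## 2 Related Work

The closest result is Theorem 5.1 of BG, from which we take the notion of a lucky filter. Zhang et al. (2023) adapt BG's model to graph networks with max aggregation and prove zero test error. They fix the output layer and use a linear loss. With $l$ patterns and $n$ pooled vectors, their theorem asks for order $n^2l^2$ examples, width of order $l^2$, and noise below $1/l$. Chowdhury et al. (2023) and Lahoti et al. (2024) obtain polynomial sample bounds for related patch models and other architectures. Logarithmic dependence on the number of patches is known for empirical risk minimization in multi-instance learning (Sabato and Tishby, 2012).

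Gradient methods on homogeneous networks approach KKT points of the margin problem once the data are fitted (Lyu and Li, 2020). Such points need not be optimal (Vardi et al., 2022). Chizat and Bach (2020) prove global margin maximization at infinite width under convergence assumptions. Telgarsky (2022) proves margin guarantees beyond the kernel regime for gradient flow at exponential width, for clustered data or for neurons that cannot rotate.

From these last two works we borrow the idea of comparing the logarithmic mass of well-aligned neurons with the total norm. Identifying optimal neurons through an averaged margin is a standard duality argument, used for example by Morwani et al. (2024). Normalized steps follow Nacson et al. (2019) and Ji and Telgarsky (2021). BG also appeal to the latter for convergence rates.

## 3 Preliminaries

**Data Generating Distribution:** Let $\mathcal O=\{o_1,\dots,o_l\}\subset\mathbb R^d$ be orthonormal, with $3\le l\le d$. An input $x=(x[1],\dots,x[n])$ consists of $n$ patches. A *pattern distribution* is any law on $\mathcal O^n\times\{\pm1\}$ with a uniform label $y$ such that

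$$o_1\in x\iff y=1,\qquad o_2\in x\iff y=-1.$$

The other patterns are *spurious*. The distribution is *neutral* if each spurious pattern is equally likely to occur in the two classes. BG put $o_1$ or $o_2$ at a random position and fill the other positions with random spurious patterns, in the same way for both classes. Their distribution is therefore neutral.

**CNN Architecture:** Let $\sigma$ be the ReLU. The network with $k$ channels and parameters $\theta=(a_i,w_i)_{i\le k}$ is

$$f(x)=\sum_{i=1}^k a_i z_{w_i}(x),\qquad z_w(x)=\max_{j\le n}\sigma(w\cdot x[j]).$$

Put $E_i=\frac12(a_i^2+\|w_i\|^2)$ and $F=\sum_iE_i=\frac12\|\theta\|^2$. All patches in this paper lie in the unit ball, so $|a_iz_{w_i}|\le E_i$ and $|f|\le F$.

**CNN Training Algorithm:** Let $S=\{(x_j,y_j)\}_{j\le m}$ be an IID sample. Write $\gamma_j=y_jf(x_j)$ and $\gamma=\min_j\gamma_j$. The loss is $\mathcal L=\frac1m\sum_j\ell(\gamma_j)$, where $\ell(u)=\ln(1+e^{-u})$.

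Independently, each $a_i$ starts uniform on $\{\pm\alpha\}$ and each $w_i$ starts uniform on the sphere of radius $r>0$. We iterate $\theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla\mathcal L(\theta^{(t)})$. For a given $\eta>0$, the steps are either *constant*, $\eta_t=\eta$, or *normalized*, $\eta_t=\eta/(\frac1m\sum_j|\ell'(\gamma_j)|)$.

We usually omit the time index and mark the next iterate with a prime. Let $\lambda_j=\eta_t|\ell'(\gamma_j)|/m$. Let $p_{ij}$ be any patch attaining $z_{w_i}(x_j)$ if this value is positive, and let $p_{ij}=0$ otherwise. The update is

$$a_i'=a_i+g_i\cdot w_i,\qquad w_i'=w_i+a_ig_i,\qquad g_i=\sum_j\lambda_jy_jp_{ij}.\tag{1}$$

Define

$$h_\pm=\sum_{j:\,y_j=\pm1}\lambda_j,\qquad h=h_++h_-,\qquad \tau_t=\sum_{t'<t}h^{(t')}.$$

Then $\|g_i\|\le h\le\eta$, and $h=\eta$ for normalized steps. Expanding (1) gives

$$E_i'\le E_i+2a_i\,g_i\cdot w_i+h^2E_i\le(1+h)^2E_i.\tag{2}$$

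We have $\tau_t\to\infty$ for constant steps too. Otherwise (2) would bound $F$ and hence the margins, so $h$ would be bounded away from zero.

## 4 Sample Complexity Lower Bound

We first determine what any learner can hope to achieve.

**Theorem 4.1.** *Let $l=d$, and consider any learner that knows $\mathcal O$ as an unordered set.*

1. *Let the two discriminative patterns be a uniformly random pair, and let the discriminative position be uniform. The expected error tends to $1/2$ in each of the following neutral models.*
   - *(a) Spurious patterns are drawn uniformly without replacement, $d=2n$, and $\log_2d-m\to\infty$.*
   - *(b) Spurious patterns are drawn uniformly with replacement, $d=n+1$, and $\ln d-m\to\infty$.*
2. *Let $d=2n=2^V$ and $m\ge V\ge2$. On some pattern distribution the expected error is at least $(V-1)/(8m)$.*

*Proof.* (1) We may assume $m\ge1$. For $b=\pm$, let $C_b$ be the set of patterns that occur exactly once in each training input of class $b$ and never in the other class. The likelihood of a pair is constant on $C_+\times C_-$ and zero elsewhere.

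Let $X_{b,i}$ count the members of $C_b$ with multiplicity $i$ in a fresh input. The posterior odds of its label are

$$X_{+,1}X_{-,0}\,/\,(X_{+,0}X_{-,1}).$$

Condition on the true pair and all $m+1$ labels, and let $m_b$ be the size of training class $b$. Put $L=d-2$, and let $\pi_i$ be the probability that a given spurious pattern has multiplicity $i$ in an input. Up to an additive 1, $X_{b,i}$ is a sum of $L$ indicators with total mean

$$\mu_{b,i}=L\pi_1^{m_b}\pi_0^{m-m_b}\pi_i.$$

In (a), $\pi_0=\pi_1=\frac12$. In (b), $\pi_i=(1-1/L)^{L-i}=e^{-1+O(1/L)}$ for $i=0,1$. In both cases $\mu_{b,i}\to\infty$.

Two distinct spurious patterns both have multiplicity $i\in\{0,1\}$ with probability at most $\pi_i^2L/(L-1)$. Indeed, this probability is at most $\frac14$ in (a), and equals $(1-1/L)^i(1-2/L)^{L-2i}$ in (b). The variance of the sum is thus at most $\mu_{b,i}+O(m/L)\mu_{b,i}^2$. Hence $X_{b,i}/\mu_{b,i}\to1$ in probability. The odds tend to 1, so the Bayes error tends to $\frac12$.

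(2) We adapt the argument of Ehrenfeucht et al. (1989). Index the patterns by $s\in\{\pm1\}^V$, and let $x_{i,b}$ list the $d/2$ patterns with $s_i=b$ in a fixed order. Draw $s^*$ uniformly, and let $s^*$ and $-s^*$ be the positive and negative patterns.

An example is $(x_{i,b},bs_i^*)$, where $b$ is uniform, each $i<V$ has probability $1/(2m)$, and $i=V$ has the remaining mass. Each $i<V$ is absent from the sample with probability at least $\frac12$. When it is absent, the learner errs on it with probability $\frac12$. Summing over $i$ proves the claim. ∎

## 5 Generalization Analysis of End-to-End Gradient Descent

Gradient descent matches both bounds. Write $\mathrm{err}_t$ for the test error of $\mathrm{sign}(f)$ at iterate $t$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal D$ be a pattern distribution and let $\delta\in(0,1)$. Use either step rule, with*

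$$k\ge3d\ln(2/\delta),\qquad \alpha\ge k^{-1/2},\qquad r\le\frac{\alpha}{2\sqrt d},\qquad \eta\le\frac cm.$$

1. *With probability at least $1-\delta-2^{1-m}$, $\mathcal L(\theta^{(t)})\to0$. For constant steps, also $\gamma/\|\theta\|^2\to\frac14$, which is the maximum over networks of all widths.*
2. *With probability at least $1-2\delta-2^{1-m}$, there is a finite $T$ such that*
$$\mathrm{err}_t\le\frac{3\ln(2d/\delta)}{m}\quad\text{for all }t\ge T.$$
3. *If $\mathcal D$ is neutral, then with probability at least $1-\delta-2d\,2^{-m}$ there is a finite $T$ such that*
$$\mathrm{err}_t=0\quad\text{for all }t\ge T.$$
*For constant steps, also $4f/\|\theta\|^2\to z_{o_1}-z_{o_2}$.*

*For normalized steps, $T\le Cm\ln(km)/\eta$ in (2) and (3).*

4. *If $\mathcal D$ is neutral, then $\eta\le c$ suffices for the conclusions of (1) and (3) to hold with probability at least $1-\delta-2de^{-m/18}$. For normalized steps, $T\le C\ln(km)/\eta$ on this event.*

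By (3), $m\ge\log_2(2d/\delta)$ examples give zero error with probability $1-2\delta$. This matches Theorem 4.1(1a) up to an additive term, and Theorem 4.1(1b), which is BG's own model, up to a constant factor. Part (2) matches Theorem 4.1(2).

There is no upper limit on the width or the training time. BG's initialization, which has $\alpha=1$ and $r\le1/(1600k)$, satisfies the hypotheses.

*Proof of Theorem 5.1.* The proof has three parts, and the technical lemmas are proved in the appendix. First, one lucky filter per class forces $F$ to grow essentially like $e^{\tau_t}$. Second, $F$ can grow this fast only if nearly all the weight lies on filters aligned with patterns that classify $S$ perfectly. Once reached, that configuration persists. Third, the resulting network is close to a vote among at most $2d$ simple rules, whose errors we bound directly.

**Part 1: Growth of the Norm.**

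**Lemma 5.2.** *Let $k$ and $r$ be as in Theorem 5.1 and let $\eta\le1$. With probability at least $1-\delta$ over the initialization,*

$$F^{(t)}\ge\frac{\alpha^2}{8}e^{(1-\eta/2)\tau_t}\quad\text{for all }t.$$

The proof is in Appendix A.

**Part 2: Alignment of the Filters.**

This part is deterministic. We state it for any sample containing both labels, with patches in the unit ball, so that it also applies in Section 6.

Fix $\nu\ge0$ and a unit vector $q$. A patch $p$ is *near* $q$ if $\|p-q\|\le\nu$, and *far* from $q$ if $|p\cdot q|\le\nu$. We call $q$ a *$\nu$-marker of class $b$* if:

- every training patch is near or far;
- every training input of class $b$ has a near patch;
- all training patches of the other class are far.

Let $P_+$ and $P_-$ be finite nonempty sets of $\nu$-markers of the two classes. Let $J(w)$ be the mean of $z_w$ over the positive training inputs minus its mean over the negative ones. The sample has *gap* $\kappa\in(0,1]$ if, for every unit $w$ and every $b=\pm$,

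$$bJ(w)>1-\kappa\quad\Longrightarrow\quad w\cdot q\ge\tfrac34\ \text{ for some }q\in P_b.\tag{3}$$

For filter $i$, let $b_i=\mathrm{sign}(a_i)$, chosen arbitrarily if $a_i=0$. Let $q_i\in P_{b_i}$ maximize $w_i\cdot q$. Put $D_i=\|w_i-|a_i|q_i\|$, so that $D_i^2=2(E_i-|a_i|\,w_i\cdot q_i)$. The *score* of the filter is

$$s_i=\sigma(E_i-21D_i^2)=\sigma(42|a_i|\,w_i\cdot q_i-41E_i).$$

With $\Lambda=1+\ln m$, define

$$A_b=\sum_{i:\,b_i=b}s_i,\qquad Q=2\sqrt{A_+A_-},\qquad M=F+4\Lambda,\qquad \rho=Q/M.$$

Note that $Q\le A_++A_-\le F$. The potential $\rho$ is close to 1 when the weights are large, aligned with markers, and split evenly between the classes.

**Lemma 5.3.** *Every network satisfies $2\gamma\le F$. If the sample has gap $\kappa$ and $\beta=\kappa/85$, then*

$$2\gamma\le(1+\nu)F-\beta(F-Q).$$

**Lemma 5.4.** *If $\nu,h\le\frac14$, then $A_b'\ge(1+2h_b)A_b-O((\nu+h)hF)$ for $b=\pm$.*

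**Lemma 5.5.** *We have $A_\pm\ge\frac12\big(\rho-\sqrt{2(1-\rho)}\big)F$. Moreover, for every input $x$,*

$$\Big|f(x)-\sum_ib_is_iz_{q_i}(x)\Big|\le2\sqrt{1-\rho}\,F.$$

These lemmas are proved in Appendices B–D. From now on, $O(\cdot)$ hides only absolute constants. Define

$$\chi_i(x,y)=\big|z_{q_i}(x)-\mathbf 1[y=b_i]\big|.$$

**Proposition 5.6.** *There is an absolute $c_0>0$ with the following property. Suppose the sample has gap $\kappa$, that $\nu,\eta\le c_0\kappa$, and that some time $T$ satisfies*

$$F^{(T)}>M^{(0)}e^{(1-c_0\kappa)\tau_T}.\tag{4}$$

*Then $\mathcal L\to0$, and at all times $t\ge T$ every labeled input satisfies*

$$yf(x)\ge0.47F-\sum_is_i\chi_i(x,y).\tag{5}$$

*If $\nu=0$ and the steps are constant, then $\rho\to1$.*

*Proof.* We first show that the weights $\lambda_j$ concentrate on small margins. Put $\gamma^*=\sigma(\gamma)+\ln m$. Since $|\ell'(u)|\le e^{-u}$ and $ue^{-u}\le1/e$,

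$$\sum_j|\ell'(\gamma_j)|(\gamma_j-\gamma^*)\le me^{-\gamma^*-1}=e^{-\sigma(\gamma)-1}\le|\ell'(\gamma)|\le\sum_j|\ell'(\gamma_j)|.$$

Thus $\sum_j\lambda_j\gamma_j\le h(\sigma(\gamma)+\Lambda)$.

Sum (2) over $i$, using $\sum_ia_i\,g_i\cdot w_i=\sum_j\lambda_j\gamma_j$. The bound in Lemma 5.3 is nonnegative, so it also bounds $2\sigma(\gamma)$. We obtain

$$M'\le M+h\big[F-\beta(F-Q)+2\Lambda\big]+(\nu+h)hF.$$

Since $\beta\le\frac12$, the bracket is at most $M-\beta(M-Q)$. Therefore

$$\ln M'-\ln M\le h\big[1-\beta(1-\rho)+\nu+h\big].\tag{6}$$

Suppose $\rho\ge\frac12$. Then $4A_+A_-\ge F^2/4$, so $A_\pm\ge F/16$. For small $c_0$, Lemma 5.4 gives $\ln A_b'-\ln A_b\ge2h_b-O((\nu+h)h)$. Averaging over $b$ and using (6), we find an absolute $C_0\ge1$ such that, whenever $\rho\ge\frac12$,

$$\begin{aligned}\ln Q'-\ln Q&\ge h\big[1-C_0(\nu+h)\big],\\ \ln\rho'-\ln\rho&\ge h\big[\beta(1-\rho)-C_0(\nu+h)\big].\end{aligned}\tag{7}$$

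Let $\varepsilon=5\cdot10^{-5}$, and choose $c_0$ so that $2C_0c_0\kappa\le\beta\varepsilon/2$. If $\rho<1-\varepsilon$ at all times before $T$, then (6) gives $M^{(T)}\le M^{(0)}e^{(1-\beta\varepsilon/2)\tau_T}$. This contradicts (4). Hence $\rho\ge1-\varepsilon$ at some time before $T$.

From then on $\rho\ge1-2\varepsilon$. Indeed, (7) gives $\rho'\ge\rho$ when $\rho\in[1-2\varepsilon,1-\varepsilon]$, and $\rho'\ge\rho e^{-\varepsilon}\ge1-2\varepsilon$ when $\rho>1-\varepsilon$.

For $t\ge T$, Lemma 5.5 now gives $A_\pm\ge0.49F$ and an approximation error of at most $0.02F$. Since $y\sum_ib_is_iz_{q_i}(x)\ge A_y-\sum_is_i\chi_i$, inequality (5) follows. On training examples $\chi_i\le\nu$, so $\gamma\ge0.4F$. By (7), $F\ge Q\to\infty$, and hence $\mathcal L\to0$.

Finally, let $\nu=0$ and let the steps be constant. Then $h\le\eta\mathcal L\to0$. For any $\varepsilon_1\in(0,\varepsilon)$ we eventually have $C_0h\le\beta\varepsilon_1/2$. After that, $\ln\rho$ gains at least $h\beta\varepsilon_1/2$ per step while $\rho\le1-\varepsilon_1$. Since $\tau_t\to\infty$, $\rho$ exceeds $1-\varepsilon_1$ at some time, and it then stays above $1-2\varepsilon_1$ as before. ∎

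**Part 3: Bounding the Test Error.**

We return to pattern distributions. Both labels occur in $S$ with probability $1-2^{1-m}$, and we assume that they do. Let

$$P_b=\{o\in\mathcal O:J(o)=b\}.$$

These are the patterns that occur in every training input of class $b$ and in no other. They are $0$-markers, with $o_1\in P_+$ and $o_2\in P_-$.

**Lemma 5.7.** *Let $\kappa\le\frac14$. If $|J(o)|\le1-2\kappa$ for all $o\in\mathcal O\setminus(P_+\cup P_-)$, then the sample has gap $\kappa$. In particular, it always has gap $1/(2m)$.*

The proof is in Appendix E. Take $\kappa=1/(2m)$ and $c\le c_0/4$. We have $M^{(0)}\le k\alpha^2(1+4\Lambda)$. So on the event of Lemma 5.2, condition (4) holds at the first $T$ with

$$\tau_T>\frac{2}{c_0\kappa}\ln\big(8k(1+4\Lambda)\big).$$

This $T$ is finite, and it is $O(\ln(km)/(\kappa\eta))$ for normalized steps.

*Claim (1).* Proposition 5.6 gives $\mathcal L\to0$. For constant steps $\rho\to1$. Since $\chi_i=0$ on $S$, Lemma 5.5 then gives $\gamma/F\to\frac12$. By Lemma 5.3, no network does better.

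*Claim (2).* Each pair $(o,b)$ defines the rule "predict $b$ if and only if $o\in x$". There are at most $2d$ such rules. The function $\chi_i$ is the error indicator of the rule $(q_i,b_i)$, which is consistent with $S$. By a union bound, with probability $1-\delta$ every consistent rule has error at most $\ln(2d/\delta)/m$. Since $\sum_is_i\le F$, (5) and Markov's inequality give

$$\mathrm{err}_t\le\Pr\Big[\sum_is_i\chi_i\ge0.47F\Big]\le\frac{3\ln(2d/\delta)}m.$$

*Claim (3).* Under neutrality, a rule based on a spurious pattern has error exactly $\frac12$, so it is consistent with probability $2^{-m}$. Hence, with probability at least $1-2d\,2^{-m}$, both labels occur, $P_+=\{o_1\}$ and $P_-=\{o_2\}$. Every $\chi_i$ then vanishes on the support of $\mathcal D$, and (5) gives zero error. The limit of $f/\|\theta\|^2$ follows from $\rho\to1$ and Lemma 5.5.

*Claim (4).* By Hoeffding's inequality, both classes have at least $m/3$ examples except with probability $2e^{-m/18}$. Given such labels, each spurious $o$ has $\mathbb EJ(o)=0$ and $\Pr[|J(o)|>\frac12]\le2e^{-m/9}$. Outside these events, $P_\pm$ are as in claim (3) and Lemma 5.7 gives gap $\frac14$. The argument above then applies with $\kappa=\frac14$. ∎

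## 6 Non-Orthogonal and Noisy Patterns

BG ask whether the analysis extends beyond orthogonal patterns. We consider the following model.

Let $o_1,o_2$ be orthonormal. The *background* consists of $n-1$ vectors in the unit ball, orthogonal to $o_1$ and $o_2$. Its joint law is arbitrary, but it is independent of the uniform label. The pattern $o_1$ or $o_2$, according to the label, is inserted at any position. Every patch is then moved by at most $\nu$ within the unit ball. The training perturbations may depend on the whole labeled sample, but not on the initialization.

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1)$ and $\alpha=k^{-1/2}$, and suppose that*

$$m\ge C\ln\frac{2n}\delta,\qquad k\ge C(mn)^5\ln\frac4\delta,\qquad r\le c\alpha,$$

$$\nu\le\frac c{\ln k},\qquad\eta\le c\min\Big\{\frac1{\ln k},\frac r{\alpha\sqrt d}\Big\}.$$

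*With either step rule, the following holds with probability at least $1-\delta$. The loss tends to zero, and there is a finite $T$ such that $yf(x)\ge\|\theta\|^2/5>0$ for all $t\ge T$ and every $(x,y)$ the model can produce. For normalized steps, $T\le C\ln k/\eta$.*

The sample size, width and noise radius do not depend on $d$ or on the number of possible spurious patches, which may be infinite.

*Proof.* Except with probability $2e^{-m/200}$, both classes have at least $0.45m$ examples. The vectors $o_1,o_2$ are $\nu$-markers, and we take $P_+=\{o_1\}$ and $P_-=\{o_2\}$. We show that the sample has gap $\kappa=10^{-3}$ with high probability. We may assume $\nu\le0.01$.

Suppose a unit $w$ has $J(w)>1-\kappa$ and $w\cdot o_1<\frac34$. By Markov's inequality, $z_w\ge0.99$ on at least 90% of the positive inputs, and $z_w\le0.01$ on at least 90% of the negative inputs. Each of these positive inputs has an unperturbed background vector $p$ with $w\cdot p\ge0.98$. Each of these negative inputs has $w\cdot p\le0.02$ for all its unperturbed background vectors.

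Fix one background vector $p^*$ with $w\cdot p^*\ge0.98$, so that $\|w-p^*\|\le0.2$. The rule "predict $+1$ if and only if some background vector $p$ has $p^*\cdot p>\frac12$" is then correct on 90% of $S$. The case $b=-$ of (3) is symmetric.

The backgrounds determine at most $2mn$ such rules, and given the backgrounds the labels are independent fair signs. By Hoeffding's inequality, (3) fails with probability at most $2mn\,e^{-0.32m}$.

It remains to verify (4). We use the following lemma, proved in Appendix F.

**Lemma 6.2.** *Fix $C_1\ge1$, and let $c$ be small enough in terms of $C_1$. If both classes have at least $0.45m$ examples, then with probability at least $1-\delta/2$ over the initialization,*

$$F^{(t)}\ge\frac{e^{\tau_t}}{40k}\quad\text{whenever }1\le\tau_t\le C_1\ln k+1.$$

Here $M^{(0)}\le1+4\Lambda$ and $m\le k$. So for a large absolute $C_1$, condition (4) holds at the first $T$ with $\tau_T\ge C_1\ln k$. Proposition 5.6 applies. Every example the model can produce has $\chi_i\le\nu$, so (5) gives $yf(x)\ge0.4F$. ∎

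## 7 Comparison with Fully Connected Networks

BG left a lower bound for fully connected networks to future work. Given Theorem 5.1, the standard symmetry argument (Ng, 2004; Li et al., 2021) already yields an exponential gap.

**Proposition 7.1.** *Train a fully connected network by gradient descent, from an initialization whose law is invariant under orthogonal maps of the input space. On BG's distribution with a uniform discriminative position, its expected error is at least $\frac12(1-m/n)$.*

*Proof.* At least $n-m$ positions hold no discriminative pattern in any training input. Fix one, and let $R$ be the reflection that exchanges $o_1$ and $o_2$ at that position. It fixes the training inputs and commutes with gradient descent. The trained classifier therefore has the same law as its composition with $R$.

Given that the test input has its discriminative pattern at this position, $(x,y)$ and $(Rx,-y)$ have the same law. The conditional expected error is thus $\frac12$. ∎

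For $n=\Theta(d)$, fully connected networks need $\Omega(d)$ examples, while the CNN needs $O(\log d)$.

## 8 Discussion

On pattern detection, gradient descent on an arbitrarily wide max-pooling network matches the sample complexity of a learner designed for the task. Our results concern joint training, and we do not claim the same rates for BG's layerwise algorithm.

Several questions remain. For constant steps we prove that $T$ is finite but give no polynomial bound on it. In Theorem 6.1 the width is a large polynomial and the noise radius shrinks like $1/\ln k$. We do not know whether either restriction is necessary. Overlapping filters and classes defined by combinations of patterns are also outside our analysis.

## A Proof of Lemma 5.2

Call a filter *lucky for class $+$* if, at initialization, $a>0$ and $w\cdot o_1$ is positive and strictly largest among the $w\cdot o_p$. Lucky filters for class $-$ are defined with $a<0$ and $o_2$. Each event has probability $(1-2^{-l})/(2l)\ge1/(3d)$. So both classes have a lucky filter with probability at least $1-2e^{-k/(3d)}\ge1-\delta$.

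Consider a lucky filter for class $+$. Put $u=w\cdot o_1$, $v_p=\sigma(w\cdot o_p)$ for $p\ne1$, and $\bar a=a-\|v\|_1$. Initially $\bar a\ge\alpha-r\sqrt d\ge\alpha/2$. We show by induction that $\bar a>0$ and $u>\|v\|_\infty$ at all times.

Under these conditions the filter selects $o_1$ in every positive input. Let $\mu_p\le1$ be the total weight $\lambda_j$ of the negative inputs in which it selects $o_p$. By (1),

$$u'=u+h_+a,\qquad v_p'=\sigma(v_p-a\mu_p),\qquad a'=a+h_+u-\sum_p\mu_pv_p.$$

Since $v_p\le a$ and $\mu_p\le1$, we have $v_p-v_p'=\min\{v_p,a\mu_p\}\ge\mu_pv_p$. Hence

$$\bar a'\ge\bar a+h_+u,\qquad u'\ge u+h_+\bar a,$$

and no $v_p$ increases. This closes the induction and shows that $\bar a+u$ grows by a factor of at least $1+h_+$ per step. The energy $E_+$ of this filter therefore satisfies

$$\sqrt{E_+^{(t)}}\ge\frac{\bar a+u}2\ge\frac\alpha4\prod_{t'<t}\big(1+h_+^{(t')}\big).$$

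The same bound holds for class $-$, with $h_-$. The lemma follows from $F\ge2\sqrt{E_+E_-}$ and $(1+h_+)(1+h_-)\ge1+h\ge e^{(1-\eta/2)h}$. ∎

## B Proof of Lemma 5.3

Put $e_i=E_i-a_iJ(w_i)$ and $G=F-2\gamma$. Since $|J(w)|\le\|w\|$, each $e_i$ is nonnegative. Also $\sum_ia_iJ(w_i)$ is the sum of the two class-averaged margins, which is at least $2\gamma$. Thus

$$0\le\sum_ie_i\le G,$$

which proves the first claim.

Next we show that every filter satisfies

$$E-s\le42(e/\kappa+\nu E).\tag{8}$$

If $bJ(w)\le(1-\kappa)\|w\|$, then $e\ge\kappa E$ and (8) holds.

Otherwise (3) gives $u:=w\cdot q\ge\frac34\|w\|$, so $\|w-uq\|\le u$. Every training patch $p$, near or far, then has $w\cdot p\le u+\nu\|w\|$. Hence $aJ(w)\le|a|u+\nu E$, which says that $D^2/2\le e+\nu E$. Since $E-s\le21D^2$, (8) follows.

Let $\Phi=F-A_+-A_-$. Summing (8) gives $\Phi\le42(G/\kappa+\nu F)$.

Filters with $b_i\ne b$ contribute nonpositively to the margins of class $b$. So $\gamma\le\sum_{i:\,b_i=b}E_i\le A_b+\Phi$ for both values of $b$. Since $2\min_bA_b\le Q$, we get $2\gamma\le Q+2\Phi$. Therefore

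$$F-Q\le G+2\Phi\le85G/\kappa+84\nu F.$$

Multiplying by $\beta$ gives $G\ge\beta(F-Q)-\nu F$. ∎

## C Proof of Lemma 5.4

By symmetry, take $b=+$. Let $q\in P_+$, and consider a filter with $a>0$. Write $u=w\cdot q$ and $v=w-uq$. We say that the filter *detects* $q$ if it selects a patch near $q$ in every positive training input. In that case

$$g=h_+q-g_-+\xi,\qquad\|\xi\|\le\nu h_+,\qquad|g_-\cdot q|\le\nu h_-,\tag{9}$$

where $g_-=\sum_{j:\,y_j=-1}\lambda_jp_{ij}$. Moreover $\omega:=g_-\cdot w\ge0$. It follows that

$$\begin{aligned}g\cdot q&=h_++O(\nu h),\\ g\cdot w&=h_+u-\omega+O(\nu h\|w\|),\\ g\cdot v&=-\omega+O(\nu h\|w\|).\end{aligned}$$

Substitute these into (1), keeping $q$ fixed. Up to errors $O((\nu+h)hE)$, we get

$$\begin{aligned}a'u'&=au+h_+(a^2+u^2)-u\omega,\\ \|v'\|^2&=\|v\|^2-2a\omega,\\ E'&=E+2h_+au-2a\omega.\end{aligned}\tag{10}$$

Now suppose the filter has score $s>0$, and let $q=q_i$. Then $D<a/4$, since otherwise $E\le\frac12(16+25)D^2\le21D^2$.

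A near patch has response at least $a(1-\nu)-D$, and a far patch has response at most $a\nu+D$. So the filter detects $q$. Also $u\le\|w\|\le\frac54a$, which gives $a'>0$. By (10),

$$\begin{aligned}s'&\ge42a'u'-41E'\\&\ge s+h_+\big(42(a^2+u^2)-82au\big)+(82a-42u)\omega-O((\nu+h)hE).\end{aligned}$$

The coefficient of $h_+$ is at least $2au\ge2s$, and the coefficient of $\omega$ is positive. Summing over the filters with $b_i=+$ and $s_i>0$ proves the lemma. ∎

## D Proof of Lemma 5.5

We have $A_++A_-\ge Q\ge\rho F$ and

$$(A_+-A_-)^2=(A_++A_-)^2-Q^2\le2(1-\rho)F^2.$$

This gives the first claim.

Put $\phi_i=E_i-s_i\in[0,E_i]$. If $s_i=0$, then $|a_iz_{w_i}|\le E_i=\sqrt{E_i\phi_i}$.

If $s_i>0$, then $\phi_i=21D_i^2$. The map $w\mapsto z_w(x)$ is 1-Lipschitz, and $|a_i^2-E_i|\le|a_i|D_i+D_i^2/2$. Using $|a_i|\le\sqrt{2E_i}$, we get

$$\big||a_i|z_{w_i}-s_iz_{q_i}\big|\le|a_i|D_i+|a_i^2-s_i|\le2|a_i|D_i+21.5D_i^2\le2\sqrt{E_i\phi_i}.$$

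Sum over $i$ and apply Cauchy–Schwarz, with $\sum_i\phi_i\le(1-\rho)F$. ∎

## E Proof of Lemma 5.7

By symmetry, take $b=+$. Let $w$ be a unit vector with $J(w)>1-\kappa$. Let $u_1\ge u_2$ be the two largest values of $\sigma(w\cdot o)$ over $\mathcal O$, and let $o$ attain $u_1$. Then $u_1\ge J(w)>\frac34$, so it suffices to show that $o\in P_+$.

Let $\pi_\pm$ be the fractions of positive and negative training inputs that contain $o$, so that $J(o)=\pi_+-\pi_-$. Then

$$J(w)\le u_1\pi_++u_2(1-\pi_+)-u_1\pi_-\le u_2+(u_1-u_2)J(o).$$

If $o\notin P_+$, then $J(o)\le1-2\kappa$. Since $u_1^2+u_2^2\le1$ and $\kappa\le\frac14$,

$$J(w)\le(1-2\kappa)u_1+2\kappa u_2\le\sqrt{1-4\kappa(1-2\kappa)}\le1-\kappa,$$

a contradiction.

For the last assertion, $1-J(o)=(1-\pi_+)+\pi_-$ is either zero or at least $1/m$. The same holds for $1+J(o)$. ∎

## F Proof of Lemma 6.2

Divide all filter parameters by $\alpha$. The update (1) is unchanged, with the same weights $\lambda_j$. We treat class $+$ with $q=o_1$, in the notation of Appendix C. The constants in $O(\cdot)$ do not depend on $c$.

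**Initialization.** Write the initial direction of a filter as $\zeta/\|\zeta\|$, with $\zeta$ standard Gaussian. Let the superscript $\perp$ denote the component orthogonal to $q$, and put $H=\sqrt{2\ln(8mn)}$.

With probability at least $\frac12$, we have $\|\zeta^\perp\|^2\le4d$ and $|\zeta^\perp\cdot p|\le H\|p^\perp\|$ for all $mn$ training patches. Independently, $a>0$ and $\zeta\cdot q\ge2H$ hold with probability $\Omega(e^{-2H^2}/H)=\Omega((mn)^{-5})$. Hence, with probability at least $1-\delta/4$, some filter starts with $a=1$, $\|w\|\le c$, and

$$u_0\ge\frac r{3\alpha\sqrt d}\ge\frac\eta{3c},\qquad|v_0\cdot p|\le\frac{u_0}2\|p^\perp\|\ \text{ for all training patches }p.\tag{11}$$

We follow this filter through two phases.

**First phase.** Let $t_1$ be the last time with $\tau_t\le\frac18$. Up to time $t_1$, (2) bounds $\|(a,w)\|$ by $1.2$ for every filter. By (1), every filter then has $\|w\|\le0.16$ and $|a|\in[0.98,1.02]$.

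Since $k\alpha^2=1$, the network output satisfies $|f|\le0.2$. The weights $\lambda_j$ therefore differ by a factor of at most $e^{0.2}$, and

$$h_-\le\tfrac{11}9e^{0.2}h_+\le\tfrac32h_+.$$

For our filter, put $B_t=\sum_{t'<t}a^{(t')}h_+^{(t')}$, $U_t=u_0+B_t$, and $\Gamma_t=v_t-v_0$. We show by induction that it detects $q$ at every time $t\le t_1$.

Suppose it does so before time $t$. By (9), $u=(1+O(\nu))U$ and $\|\Gamma\|\le\frac52B$ up to time $t$. At each earlier step, $\omega\ge0$ and (11) give

$$g_-\cdot\Gamma=\omega-u\,g_-\cdot q-g_-\cdot v_0\ge-\tfrac12h_-u_0-O(\nu hU).$$

Using $h\le3cu_0$, we get

$$\|\Gamma'\|^2-\|\Gamma\|^2\le2a\,g\cdot\Gamma+a^2h^2\le ah_+\big(\tfrac32u_0+O(c)U\big).$$

Summing over the steps gives

$$\|\Gamma_t\|^2\le\tfrac32u_0B_t+O(c)U_t^2.\tag{12}$$

By the AM–GM inequality, $\sqrt{3u_0B_t/2}\le\frac5{12}u_0+\frac9{10}B_t$. A far patch therefore has response at most

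$$\nu u_t+\tfrac12u_0+\|\Gamma_t\|\le\big(\tfrac{11}{12}+O(\sqrt c)\big)U_t.$$

A near patch has $\|p^\perp\|\le\nu$, so its response is at least $(1-O(\nu))U_t$. For small $c$, this completes the induction.

At time $t_1$ we have $B\ge0.98\cdot0.4\cdot0.12$, so $u\ge0.04$. Also $E\le0.72$, and $\|v\|=O(\sqrt c)$ by (12) and $u_0\le c$.

**Second phase.** Put $Z=au-800\|v\|^2\le E$. For small $c$, at time $t_1$ we have $Z\ge0.03$ and $Z/E\ge1/25$.

Suppose that $a>0$ and $Z\ge E/100$. Then $a^2+u^2\le200au$, so $a/200\le u\le200a$. Also $800\|v\|^2\le au$, so $\|v\|\le u/2$. Hence the filter detects $q$, and $a'>0$. By (10),

$$\begin{aligned}Z'&\ge Z+h_+(a^2+u^2)+(1600a-u)\omega-O((\nu+h)hE)\\&\ge\big(1+2h_+-O((\nu+h)h)\big)Z.\end{aligned}$$

Together with the last line of (10), this gives

$$\ln\frac{Z'}Z\ge2h_+-O((\nu+\eta)h),\qquad\ln\frac{E'}E\le2h_++O((\nu+\eta)h).$$

While $\tau_t\le C_1\ln k+1$, the errors in each inequality sum to $O(cC_1)$, which is at most $\ln2$ for small $c$. By induction, $Z\ge E/100$ persists throughout this period, and

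$$E^{(t)}\ge Z^{(t)}\ge0.015\exp\Big(2\sum_{t_1\le t'<t}h_+^{(t')}\Big).$$

With probability at least $1-\delta/4$, class $-$ has a filter satisfying the same bound with $h_-$. Undoing the rescaling, we conclude that

$$F^{(t)}\ge2\alpha^2\sqrt{E_+E_-}\ge\frac{0.03\,e^{\tau_t-1/8}}k\ge\frac{e^{\tau_t}}{40k}.\qquad∎$$
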